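# Gang FTP scheduling without predictability: an exact test for constrained deadlines, undecidability for arbitrary ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study periodic rigid parallel tasks under the preemptive Gang Fixed Task Priority (FTP) scheduler, when each job may run for any real duration up to its worst-case execution time. For constrained deadlines we give an *exact* schedulability test for *every* priority assignment. It uses the interval that Goossens and Berten established for four predictable sub-classes. We show that the problem is coNEXP-complete on any fixed number $m\ge18$ of processors, which matches the complexity of the test. For arbitrary deadlines we prove that schedulability is *undecidable* on these platforms. We also give a polynomial-space test for arbitrary deadlines that is exact up to any prescribed positive margin on the execution times.

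## 1 Introduction

A rigid parallel job needs a fixed number of processors simultaneously. The Gang FTP scheduler scans the tasks by decreasing priority and runs each one that fits on the processors still free. This scheduler is not *predictable*: the early completion of one job can make another miss its deadline [1]. Simulating the worst-case execution times therefore does not decide schedulability.

**Related Work.** Goossens and Berten [1] obtained an exact test for periodic constrained-deadline systems by restricting the priorities or changing the scheduler. Their four sub-classes are Parallelism Monotonic, Idling, Limited Gang and Limited Slack Reclaiming. The test checks the deadlines in $[0,S_n+P)$ and compares the states at $S_n$ and $S_n+P$. Here $P$ is the hyperperiod, and the instant $S_n$, recalled in Section 4, comes from work on sequential tasks [2, 3]. Grolleau et al. [4] gave a simulation interval for arbitrary deadlines and any deterministic memoryless scheduler. It concerns constant execution times, so it also needs predictability to yield a test.

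Later analyses of gang tasks give sufficient conditions, for preemptive [5] and non-preemptive [6] scheduling. Sun et al. [7], who study sporadic tasks, report knowing no exact analysis for global gang schedulers. Undecidability results for preemptive scheduling with variable execution times are known when timed automata control the releases [8, 9]. To our knowledge, none has been published for independent, strictly periodic tasks with fixed priorities.

**This Research.** We remove the predictability hypothesis from the test of [1], and we show that its constrained-deadline hypothesis then cannot be removed. Execution times are real numbers throughout.

- For constrained deadlines, any priority assignment and any $m$, it suffices to check the deadlines in $[0,S_n+P]$ for an explicit finite set of execution times (Theorem 8). No comparison of states is needed. The test extends to a class of moldable and malleable tasks; moldable tasks were left as future work in [1].
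- For every fixed $m\ge18$, the constrained-deadline problem is coNEXP-complete, and the number of bits of precision used by our test is optimal up to a constant factor (Theorem 15). In particular, exploring all *integer* execution times is unsafe.
- For every fixed $m\ge18$, the problem is undecidable if one deadline may exceed its period, even when all periods are equal (Theorem 16).
- For arbitrary deadlines and any $m$, a polynomial-space test rejects every unschedulable system. It accepts every system that remains schedulable when the worst-case execution times grow by a given $\varepsilon>0$ (Theorem 10).

Our periodicity proof adapts the induction on priorities of [1, 3]. The main new construction makes periodic tasks evaluate piecewise affine functions, and it grows out of the three-job anomaly of [1]. We combine it with the classical encoding of stacks by real numbers [10, 11, 12].

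**Paper Organization.** Section 2 presents the model. Section 3 studies how the schedule depends on the execution times, and Section 4 proves a periodicity property. Section 5 derives the tests, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Model and Definitions

### 2.1 Task and Job Model

A system $\tau$ consists of $n$ tasks $\tau_i=(O_i,v_i,C_i,D_i,T_i)$ on $m$ identical processors, indexed by decreasing priority. Task $\tau_i$ releases a job at each instant $O_i+kT_i$, $k\ge0$. The job has *width* $v_i\le m$, meaning that it runs on $v_i$ processors at once, and its deadline is $D_i$ after its release. Parameters are integers written in binary, with $O_i\ge0$ and the others positive.

Deadlines are *constrained* if $D_i\le T_i$ for all $i$, and *arbitrary* if no such condition is imposed. We write $P=\operatorname{lcm}(T_1,\dots,T_n)$.

**Definition 1 (Scenario).** A *scenario* gives each job of $\tau_i$ a real execution time in $[C_i^-,C_i]$. It is a *$q$-scenario* if all these times are multiples of $1/q$.

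Our tests allow any integer bounds $0\le C_i^-\le C_i$. Our lower bounds use only the usual model, where $C_i^-=0$.

A job is *active* if it has been released and has received less than its execution time. It *misses* its deadline if it is active at that instant. A task is active if one of its jobs is, and it always serves its oldest active job.

### 2.2 Scheduler and Supply

**Definition 2 (Gang FTP).** Let $f_1(t)=m$. Task $\tau_i$ is *blocked* at time $t$ if $f_i(t)<v_i$, and it *runs* if it is active and not blocked. We put $f_{i+1}(t)=f_i(t)-v_i$ if it runs, and $f_{i+1}(t)=f_i(t)$ otherwise. The system is *schedulable* if no scenario causes a miss.

**Definition 3 (Supply and backlog).** The *supply* of $\tau_i$ in an interval is the time during which it is not blocked. Its *backlog* $b_i(t)$ is the remaining execution time, at $t$, of its jobs released strictly before $t$. A release $r$ of $\tau_i$ is *clean* if $b_i(r)=0$.

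The supply of a task depends only on the tasks of higher priority. The first release of a task is clean. If a release $r$ of $\tau_i$ is not clean, then $\tau_i$ is active throughout $[r-T_i,r)$.

**Lemma 4.** *Let $J$ be a job of $\tau_i$ with positive execution time and deadline $d$. Then $J$ misses $d$ if and only if, for some release $r$ of $\tau_i$ no later than that of $J$, the supply in $[r,d)$ is less than the total execution time of the jobs of $\tau_i$ from $r$ up to and including $J$.*

*Proof.* The condition is sufficient because jobs are served in order. Conversely, let $J$ miss $d$, and take the last clean release $r$ no later than that of $J$. Throughout $[r,d)$ the task is active and serves only the jobs in question, yet it does not finish them. ∎

## 3 Sensitivity of Gang Scheduling

The two properties below take the place of predictability. Both hold for arbitrary deadlines.

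**Lemma 5.** *Let $N$ be the number of jobs released before $H$. If some scenario misses a deadline in $[0,H]$, then so does a $q$-scenario with $q\le(4m+4)^{N/2}$.*

*Proof.* Fix a scenario that misses a deadline $d\le H$. Discard the jobs released from $H$ on, which do not affect this miss, and run the others to completion. Call *events* the release instants, the completion instants and $d$. Let $y_1<\dots<y_p$, with $p\le N$, be the events that are neither releases nor $d$.

Move the $y_j$ while preserving the strict order of all events, and run the same jobs as before in each gap between consecutive events. Job $J$ then receives a time $\ell_J(y)$, where $\ell_J$ is affine with integer coefficients. A job of positive length runs in the gap that ends at its completion. Hence, with execution times $\ell_J(y)$, the active jobs in each gap are unchanged. The modified schedule is therefore the Gang FTP schedule for these times, and it still misses $d$.

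Now maximize $z$ subject to the following constraints:

- $0\le z\le1$;
- every gap has length at least $z$;
- every $\ell_J(y)$ lies between the execution-time bounds of $J$.

The original scenario shows that the optimum is positive. All variables are nonnegative, so the optimum is attained at a vertex. By Cramer's rule, the coordinates of this vertex are multiples of $1/q$, where $q=|\det A|$ for a nonsingular matrix $A$ formed by $p+1$ constraints.

Each $\ell_J$ occurs at most once in $A$. The variable $y_j$ occurs in two gaps, and in $\ell_J$ only if $J$ runs in exactly one of these gaps. Its column thus has at most $2m+2$ nonzero entries, all equal to $\pm1$. The column of $z$ has norm at most $\sqrt{N+1}$. Hadamard's inequality gives
$$q\le\sqrt{N+1}\,(2m+2)^{N/2}\le(4m+4)^{N/2}.\qquad∎$$

**Lemma 6.** *Consider two scenarios whose absolute differences, summed over the jobs released before $H$, are at most $\delta$. Their functions $f_i$ differ on a subset of $[0,H)$ of measure $X_i\le(2^{i-1}-1)\delta$.*

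*Proof.* Let $\Delta(t)$ be the absolute difference of the two backlogs of $\tau_i$. Its jumps total at most $\delta$. While the values of $f_i$ differ, it grows at rate at most 1.

While they agree, there are two cases. If $\tau_i$ runs in both scenarios or in neither, then $\Delta$ is constant and the values of $f_{i+1}$ agree. If it runs in exactly one, then it is inactive in the other, and $\Delta$ decreases at rate 1.

Since $\Delta(0)=0$ and $\Delta\ge0$, the last case lasts at most $X_i+\delta$. Thus $X_{i+1}\le2X_i+\delta$, and $X_1=0$. ∎

## 4 Periodicity

With varying execution times, an individual schedule need not repeat. We show instead that its later part also occurs one hyperperiod earlier, in another scenario.

Fix an integer $k\ge1$ and put $S_0^k=0$. Let $R_i^k$ be the first release of $\tau_i$ at or after $S_{i-1}^k$, and let
$$S_i^k=R_i^k+(k-1)T_i.$$
The instants $S_i=S_i^1$ are those of [1, 2, 3].

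A *$k$-overrun* is a sequence of $k$ consecutive releases of a task, none of them clean. It *occurs* at the last of these releases.

For a scenario $e$, let $e'$ give the job of $\tau_i$ released at $r$ the execution time that $e$ gives the job of $\tau_i$ released at $r+P$. Primes refer to $e'$.

**Theorem 7.** *Suppose that, in both $e$ and $e'$, no task $\tau_j$ with $j\le i$ has a $k$-overrun at or before $S_j^k+P$. Then, for all $t\ge S_i^k$,*
$$b_i'(t)=b_i(t+P)\quad\text{and}\quad f_{i+1}'(t)=f_{i+1}(t+P).$$

*Proof.* We use induction on $i$. For $t\ge R_i^k$ we have $f_i'(t)=f_i(t+P)$, by the induction hypothesis or, if $i=1$, because both equal $m$.

From $R_i^k$ on, the backlogs $b_i'(t)$ and $b_i(t+P)$ therefore have the same arrivals and the same unblocked instants. Their difference is continuous, and once they are equal they remain equal. Hence the one that is larger at $R_i^k$ never falls below the other.

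By hypothesis, the larger one vanishes at one of the $k$ instants $R_i^k,R_i^k+T_i,\dots,S_i^k$. Both are zero at that instant, and they agree afterwards. From then on, $\tau_i$ runs at $t$ in $e'$ exactly when it runs at $t+P$ in $e$. This gives the second equality. ∎

## 5 Exact Schedulability Test

### 5.1 Constrained Deadlines

**Theorem 8.** *Let $\tau$ have constrained deadlines and any priority assignment. Let $N$ be the number of jobs released before $S_n+P$. The following are equivalent:*

1. *$\tau$ is schedulable by Gang FTP;*
2. *no scenario misses a deadline in $[0,S_n+P]$;*
3. *no $q$-scenario with $q\le(4m+4)^{N/2}$ misses a deadline in $[0,S_n+P]$.*

*Consequently, schedulability of such systems is decidable and belongs to coNEXP.*

*Proof.* Clearly 1 implies 3, and 3 implies 2 by Lemma 5. To show that 2 implies 1, let $\tau$ be unschedulable. Take the least $i$ such that $\tau_i$ can miss a deadline. Over all scenarios, take the earliest release $r$ of a job of $\tau_i$ that misses, say in scenario $e$.

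Suppose that $r\ge S_i+P$. With constrained deadlines, a 1-overrun implies a miss by a job of the same task released earlier. By the choice of $i$ and $r$, Theorem 7 applies with $k=1$, and
$$b_i'(r-P+D_i)=b_i(r+D_i)>0.$$
As $D_i\le T_i$, a job of $\tau_i$ released no later than $r-P$ misses its deadline in $e'$. This contradicts the choice of $r$.

Hence $r<S_i+P$. Both instants are releases of $\tau_i$, so $r+D_i\le S_i+P\le S_n+P$, and 2 fails.

To certify unschedulability, guess $q$ and the $N$ execution times, and simulate from event to event. This takes time polynomial in $N$ and the input size, and $N$ is at most exponential in the input size. ∎

The test also covers three variants of the scheduler. In *Limited Gang* [1], $f_{i+1}(t)=0$ whenever $\tau_i$ is active and blocked.

For the other two, read execution times as amounts of work. Each task has a table of widths $\alpha_i(f)\in\{0,\dots,f\}$ with $\alpha_i(m)>0$, and an integer speed in $[1,\Gamma]$ for each positive width. A *malleable* job uses $\alpha_i(f_i(t))$ processors at time $t$. A *moldable* job waits until this number is positive, and is rigid with that width from then on.

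**Corollary 9.** *Theorem 8 holds for Limited Gang. It holds for these moldable and malleable tasks once the bound on $q$ is multiplied by $\Gamma^N$.*

*Proof.* After a clean release, the behavior of $\tau_i$ and the function $f_{i+1}$ are determined by $f_i$ and the subsequent execution times. This is all that Theorem 7 needs when $k=1$, since both backlogs then start at zero.

In Lemma 5, the order of the events still determines the allocation in every gap. The coefficient of $y_j$ in $\ell_J$ becomes a difference of two speeds, either of which may be zero. Its absolute value is at most $\Gamma$. ∎

For the four predictable sub-classes of [1], only the worst-case schedule matters, and it is a Gang or Limited Gang schedule. Taking $C_i^-=C_i$ thus recovers the test of [1], with the comparison of states replaced by a check of the deadlines at $S_n+P$.

### 5.2 Arbitrary Deadlines

We return to rigid tasks and Definition 2. Let $1/\varepsilon$ be a positive integer, and let $\tau^\varepsilon$ be $\tau$ with each $C_i$ replaced by $C_i+\varepsilon$.

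**Theorem 10.** *For arbitrary deadlines, there is a test that rejects whenever $\tau$ is unschedulable and accepts whenever $\tau^\varepsilon$ is schedulable. It uses space polynomial in the size of $\tau$ and in $\log(1/\varepsilon)$.*

*Proof.* Put
$$k=2D_{\max}/\varepsilon,\qquad H=S_n^k+P+kT_{\max}+2D_{\max},\qquad q=2^{n+1}N/\varepsilon,$$
where $N$ counts the jobs released before $H$. The test rejects exactly when a $q$-scenario of $\tau^\varepsilon$ misses a deadline in $[0,H]$. It accepts if $\tau^\varepsilon$ is schedulable.

A nondeterministic simulation in steps of $1/q$ can guess each execution time when the job reaches the head of its queue. It stores only the current time and, for each task, one job index and one remaining time. Savitch's theorem gives the space bound.

Suppose that $\tau$ is unschedulable. Call a miss or a $k$-overrun an *incident*. Take the least $i$ such that $\tau_i$ has an incident in some scenario of $\tau$. Let $t$ be the earliest time of such an incident over all scenarios, attained in $e$.

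We claim that $t\le H-D_{\max}$. Otherwise Theorem 7 applies, and the releases involved in the incident come after $S_i^k+P$. An overrun is determined by the backlog at these releases. A job of positive length misses exactly when the backlog at its deadline exceeds the execution time of the younger jobs released before that deadline. In both cases $e'$ has an incident at $t-P$, a contradiction.

If the incident is an overrun, then $\tau_i$ uses all of its supply in $[t-kT_i,t)$. Add $\varepsilon/2$ to each of its $k$ jobs released in that interval. This raises $b_i(t)$ by $D_{\max}$, so the job released at $t-T_i$ misses its deadline. In either case, some job $J$ of $\tau_i$ misses a deadline in $[0,H]$ in a scenario of $\tau^{\varepsilon/2}$.

Round all execution times up to multiples of $1/q$, and then add $\varepsilon/2$ to that of $J$. The result is a $q$-scenario of $\tau^\varepsilon$. By Lemma 6, the supply of $\tau_i$ in any subinterval of $[0,H)$ grows by at most $2^nN/q=\varepsilon/2$. By Lemma 4, $J$ still misses, and the test rejects. ∎

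## 6 Lower Bounds

In this section $m\ge18$ and $C_i^-=0$. We allow rational $C_i$, since a change of time unit makes them integers.

### 6.1 Computing with Priority Inversions

**Definition 11 (Max-min function).** A *max-min function* is a function
$$g(x,x')=\max_\rho\min_j\ell_{\rho j}(x,x'),\qquad x,x'\in[0,1]^3,$$
where the finitely many $\ell_{\rho j}$ are affine, with integer coefficients and rational constant terms.

**Lemma 12.** *For every max-min function $g$ there are an integer $U\ge2$ and tasks $\tau_1,\dots,\tau_{n-1}$, with $D_i=T_i=T$ and $0\le O_i<T$, that have the following properties. Let $\tau_n$ be any further task of width 1, and call $[kT,(k+1)T)$ frame $k$.*

*(a) In every scenario, $\tau_1,\dots,\tau_{n-1}$ meet their deadlines, and $\tau_n$ is not blocked in the last time unit of any frame. Moreover, there are points $x_0,x_1,\ldots\in[0,1]^3$ such that the supply of $\tau_n$ in each frame $k\ge1$ is at least $U-g(x_{k-1},x_k)$.*

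*(b) For every sequence of points in $[0,1]^3$, some scenario makes this supply exactly $U-g(x_{k-1},x_k)$ for all $k\ge n$.*

*The period $T$ can be taken arbitrarily large. If only the constant terms of $g$ vary, within a bounded range, then only the $C_i$ vary, each being a fixed integer plus at most one of these terms.*

*Proof.* We write a program for $g$, turn it into tasks, and then prove (a) and (b).

*The program.* A *wire* holds a nonnegative value and has width 1 or 2. Each step of the program destroys its input wires, of values $a$ and possibly $a'$, and adds an amount to each output wire. The table lists the steps. The number $\phi$ is used below.

| step | input widths | output widths | amounts | $\phi$ |
|---|---|---|---|---|
| guess $y\in[0,1]$ | none | 2, 1 | $y,\ 1-y$ | 1 |
| add | 1 | 1 | $a$ | 0 |
| widen | 1 | 2 | $a$ | 1 |
| split | 2 | 1, 1 | $a,\ a$ | 0 |
| min | 1, 1 | 1 | $\min(a,a')$ | 0 |
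| max | 1, 1 | 2 | $\max(a,a')$ | 0 |
| drop | 1 | none | none | 0 |

Outputs are new wires of initial value 0, with one exception. The output of an *add* may also be an existing wire, or a new wire whose initial value is a nonnegative constant. To *narrow* a wire, we split it and drop one copy.

The six *literals* of a point are its coordinates $y$ and their complements $1-y$. Choose an integer $K\ge0$ so large that each $\ell_{\rho j}+K$ is a nonnegative constant plus a nonempty sum of literals, with repetitions allowed. Frame $k$ inherits six wires of width 1 holding the literals of $x_{k-1}$, and it proceeds in four phases.

1. Move each inherited value to a new wire by an *add*.
2. Guess the three coordinates of $x_k$, narrowing the wide output after each guess.
3. Compute $g(x_{k-1},x_k)+K$ using a current sum, a running minimum and a running maximum. To use a literal, widen its wire, split the result, add one copy to the sum and keep the other. Narrow the output of each *max*.
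4. Perform an *add* from the result, with $\tau_n$ in the role of the output. Then drop the literals of $x_{k-1}$.

Between steps, the wires have total width at most 16. The literals account for twelve, a temporary copy or widening for one, and the intermediate results for three.

We order the wires created in a frame in three classes. First come those that carry or copy literals of $x_k$, then those that carry or copy literals of $x_{k-1}$, and then the intermediate results. Within a class we use the order of creation, with the outputs of one step in the order of the table. An inherited wire keeps its rank in the first class. In every step the inputs then precede the outputs, and two outputs are consecutive.

*The tasks.* Choose an integer $L\ge K+2$ that bounds all possible wire values. Each step lasts $2L$ and is divided into two halves. The period $T$ is $2L$ times the number of steps. Every job below recurs once per frame and so defines a task. Each job has a *window*, of length at most $T$, that starts at its release.

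- A wire is a job of the same width. Its window runs from the start of the step that creates it to the middle of the step that destroys it. Wires have the priority order just defined.
- A *guess* step has a *source* of width 1 and worst-case time 1. Its window is the first half of the step. Sources have higher priority than wires.
- Every step other than an *add* has a *filler* of width 1 and worst-case time $L$. Its window is the whole step. Among the wires, its priority lies just below the last output, or just below the input for a *drop*.
- The *upper* jobs of a step are its source, if any, and the existing wires above its outputs. For a *drop*, they are the input and the existing wires above it. Let $w$ be their total width, so that $w\le16$. The step has a *blocker* of width $m-\phi-w\ge1$ and worst-case time $L$. Its window is the first half of the step. Blockers have the highest priorities.

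Existing wires that are neither upper nor outputs are *lower* in the step. The jobs whose windows meet a step thus have the priority order
$$\text{blocker},\quad\text{upper jobs},\quad\text{outputs},\quad\text{filler},\quad\text{lower wires}.$$

It remains to give each wire its worst-case time. Consider a wire with initial value $c$, released at $r$ and destroyed by the step that starts at $s$. Let $F$ be $L$ times the number of steps in which it is lower, plus $L-1$ if it is the narrow output of a *guess*. We set
$$C=(s-r)-F+c. \tag{1}$$
This is positive because $F\le(s-r)/2$.

*Proof of (a).* Fix a scenario. We prove by induction on the priorities that every job completes within its window, and that a wire of final value $a$ completes by $s+a$. The guessed coordinates are defined during the induction, each one when its wide output is reached. The inherited wires of frame 0 do not exist. We put $x_{-1}=0$ and regard them as already complete.

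By the induction hypothesis, jobs of higher priority are active only within their windows. In the second half of a step, the wires, the filler and $\tau_n$ have total width at most 18, so none of them is blocked. In the first half, the blocker and the upper jobs fit together, so none of them is blocked. This settles blockers, sources and fillers.

Consider a step other than a *guess*, at time $u<L$ after its start. The number of processors left by the blocker and the upper jobs is at least
$$\phi+\text{the total width of the inputs of value at most }u. \tag{2}$$
In each row of the table that has outputs, this suffices for all of them as soon as $u$ reaches the listed amount. An output is therefore blocked for at most that amount.

In a *guess* step, at least one processor is always left, and at least two are left from time 1 on. *Define* $y\in[0,1]$ as the time for which the wide output is blocked in this step. The narrow output is blocked only while the wide one runs in the first half. This lasts at most $L-y=(L-1)+(1-y)$.

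A lower wire is blocked for at most $L$ in a step. Summing over the steps, a wire is blocked for at most $F+a-c$ within its window. By (1), its supply in $[r,s+a)$ is at least $C$. As $a\le L$, the induction is complete.

Finally, $\tau_n$ has supply $T/2$ in the second halves. By (2), it has supply at least $L-K-g(x_{k-1},x_k)$ in the first half of the *add* of phase 4. This proves (a) with $U=T/2+L-K$.

*Proof of (b).* Give each source the prescribed coordinate as its execution time, and give every other job its worst-case time. We claim that each wire is blocked for exactly the times bounded above, and that it completes exactly at $s+a$.

We prove this by induction on $j$, for the jobs of $\tau_j$ released at or after $jT$. A window of higher priority that meets the window of such a job starts after $(j-1)T$. Its job therefore exists and is covered by the induction hypothesis.

Consider the first half of a step. The blocker and the upper wires other than the inputs run throughout it. The inputs complete at the times given by their values, so (2) is exact. In a *guess* step, exactly one processor is left before time $y$, and exactly two afterwards. The narrow output runs until $y$, and the wide one runs from then on. In every step, the outputs are thus blocked for exactly the stated times.

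The outputs and the filler are active throughout the first half. Checking the rows of the table, the outputs leave no processor in a *guess*, *add* or *split*. In the other steps at most one processor remains, and the filler takes it. Every lower wire is therefore blocked for the whole half.

A wire is thus blocked for exactly $F+a-c$, and it is not blocked in $[s-L,s+a)$. By (1), it completes at $s+a$, which proves the claim.

From frame $n$ on, the same argument shows that $\tau_n$ is blocked throughout every first half except that of the *add* of phase 4. There it is blocked for exactly $K+g(x_{k-1},x_k)$. This proves (b).

The last assertions of the lemma hold because $K$ and $L$ can be chosen uniformly, $L$ can be enlarged, and the constant terms enter only through $c$ in (1). ∎

### 6.2 Encoding a Machine

By Lemma 6, the supply depends continuously on the execution times. An encoding of a computation must therefore tolerate small errors. We reward acceptance by an amount so small that it cannot pay for a harmful error.

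**Definition 13 (Stack machine).** A *stack machine* has finitely many rules $(\alpha,\beta)\to(\alpha',\beta')$, whose components are words. Some rules are marked *accepting*. A rule turns a configuration $(\alpha u,\beta w)$ into $(\alpha'u,\beta'w)$. The machine *accepts within $t$ steps* if some sequence of at most $t$ rule applications from its initial configuration $(u_0,w_0)$ ends with an accepting rule.

A nondeterministic one-tape Turing machine is a stack machine. The two words hold the tape on either side of the head, with end markers, and the control state is the first letter of one of them. We always include a non-accepting *idle* rule, whose four words are empty.

For a max-min function $g$ and $h\ge1$, put
$$V_h=\max_{x_0,\dots,x_h\in[0,1]^3}\ \sum_{k=1}^h g(x_{k-1},x_k).$$

**Lemma 14.** *Fix a stack machine. There is a constant $M\ge8$ such that each initial configuration yields, in polynomial time, a max-min function with the following properties.*

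1. *$V_h>1$ if and only if the machine accepts within $h-1$ steps.*
2. *If the shortest accepting run has $t$ steps, then $V_h\le1+2M^{-t-1}$.*

*The initial configuration affects only the constant terms, and these stay bounded.*

*Proof.* Identify the alphabet with the digits $2,4,\dots,B-2$, for an even base $B\ge4$. Define
$$\langle u\rangle=\sum_j u_jB^{-j}\in[0,1),\qquad \pi_\alpha(\xi)=B^{|\alpha|}(\xi-\langle\alpha\rangle).$$
Then $\pi_\alpha(\langle\alpha u\rangle)=\langle u\rangle$. For any word $u$, the number $\pi_\alpha(\langle u\rangle)$ is an even integer plus a number in $[0,1)$. That integer is zero exactly when $u$ begins with $\alpha$. Hence
$$-1<\pi_\alpha(\langle u\rangle)<2\quad\Longrightarrow\quad u\text{ begins with }\alpha. \tag{3}$$

Let $M=2B^\lambda$, where $\lambda\ge1$ bounds the lengths of the words in the rules. Write $x=(\xi,\eta,\mu)$. A *move* is either a rule or a special move called *start*. Each move has a gain and an error, which are functions of $(x,x')$.

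- *Start* has gain $2\mu-1$. Its error is the maximum of $M\mu'-\mu$, $|\xi'-\langle u_0\rangle|$ and $|\eta'-\langle w_0\rangle|$.
- A rule has gain $\mu'$ if it is accepting, and gain 0 otherwise. Its error is the maximum of $M\mu'-\mu$, the three terms
$$-\pi_\alpha(\xi),\qquad\pi_\alpha(\xi)-1,\qquad|\pi_{\alpha'}(\xi')-\pi_\alpha(\xi)|,$$
and the three corresponding terms for $\beta,\beta',\eta,\eta'$.

Errors are nonnegative. Let $g$ be the maximum, over all moves, of the gain minus three times the error. This is a max-min function of the required form.

Suppose that the machine accepts within $h-1$ steps. Pad the run with idle rules. Take $x_0=(0,0,1)$, and let $x_k$ consist of the codes of the configuration after $k-1$ steps, together with $\mu_k=M^{-k}$. Use *start* and then the rules of the run. All errors vanish, *start* gains 1, and an accepting rule has a positive gain. Thus $V_h>1$.

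Conversely, take points whose sum $V$ exceeds 1. At each index $k$, choose a move that attains $g(x_{k-1},x_k)$. Let $E_k$ be its error, and put $E=\sum_kE_k$. From $\mu_k\le(\mu_{k-1}+E_k)/M$ we get
$$\mu_k\le M^{-k}+\sum_{j\le k}M^{-(k-j+1)}E_j. \tag{4}$$

We now bound the gains. A *start* at index 1 gains at most 1. A *start* at an index $k\ge2$ gains at most $2(1+E_{k-1})/M-1\le E_{k-1}$, so these later starts gain at most $E$ in total. Without an accepting move we would have $V\le1$. Let $\kappa$ be the first accepting index. By (4), the accepting moves gain at most $2M^{-\kappa}+E$ in total. Therefore
$$1<V\le\chi+2M^{-\kappa}-E, \tag{5}$$
where $\chi=1$ if the first move is *start*, and $\chi=0$ otherwise. It follows that $\chi=1$ and $E<2M^{-\kappa}$.

We show by induction, for $1\le k\le\kappa$, that the rules chosen since the latest *start* form a legal run, and that the codes of the resulting configuration lie within $M^{k-1}E$ of $\xi_k$ and $\eta_k$. This is immediate if move $k$ is *start*.

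Otherwise $k\ge2$. Let $(u,w)$ be the previous configuration. Since $\pi_\alpha$ has slope at most $M/2$, the number $\pi_\alpha(\langle u\rangle)$ lies within
$$\tfrac12M^{k-1}E+E\le M^{k-1}E<1$$
of the interval $[0,1]$, and also within that distance of $\pi_{\alpha'}(\xi_k)$. By (3), $u=\alpha\bar u$ for some word $\bar u$. Moreover,
$$|\xi_k-\langle\alpha'\bar u\rangle|\le|\pi_{\alpha'}(\xi_k)-\langle\bar u\rangle|\le M^{k-1}E.$$
The same argument applies to $w$, which completes the induction.

The machine thus accepts within $\kappa-1\le h-1$ steps, proving property 1. In particular $\kappa\ge t+1$, and (5) gives property 2. ∎

### 6.3 Complexity and Undecidability

**Theorem 15.** *Fix $m\ge18$.*

1. *Gang FTP schedulability with constrained deadlines is coNEXP-complete. This holds for some fixed number of tasks, with $D_i=T_i$ and only two distinct periods.*
2. *There is an infinite family of unschedulable systems of this form in which any $q$-scenario with a miss has $q\ge2^{\Omega(N)}$. Here $N$ is the number of jobs in Theorem 8, and it is unbounded in the family.*

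*Proof.* Membership follows from Theorem 8. For hardness, fix a nondeterministic one-tape machine that accepts a NEXP-complete language within $2^{p(l)}$ steps on inputs of length $l$, where $p$ is a polynomial. Given an input, put $h=2^{p(l)}+1$. Apply Lemmas 14 and 12, and add the task
$$\tau_n=(nT,\ 1,\ hU-1,\ hT,\ hT).$$

If $V_h\le1$, Lemma 12(a) gives $\tau_n$ a supply of at least $hU-1$ in each of its periods, and the system is schedulable. If $V_h>1$, use maximizing points as $x_{n-1},\dots,x_{n+h-1}$ in Lemma 12(b). The first job of $\tau_n$, given its worst-case time, then misses its deadline.

The system is thus unschedulable exactly when the input is accepted. Multiplying all times by a common denominator $\sigma=2^{O(l)}$ makes the parameters integers. The reduction takes polynomial time, and $n$ does not depend on the input.

For the second claim, use instead a fixed deterministic machine that accepts after $t\ge2^l$ steps, and take $h=t+1$. The system is unschedulable. Before scaling, $S_n=nT$ and $P=hT$, so $h\le N\le n(n+h)$.

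Consider any scenario with a miss. By Lemma 12(a) and property 2 of Lemma 14, the first job that misses has a remaining time in $(0,2\sigma M^{-h}]$ at its deadline. In a $q$-scenario this time is a multiple of $1/q$. Hence $q\ge M^h/(2\sigma)=2^{\Omega(N)}$. ∎

Unless EXP = NEXP, no exact test therefore runs in time polynomial in the input size and the length $S_n+P$ of the interval. The simulation of [1] does run in such time, so this is the cost of giving up predictability. Also, the large systems in the second claim meet all their deadlines whenever the execution times are integers, although they are unschedulable.

**Theorem 16.** *Fix $m\ge18$ and $\delta>0$. Gang FTP schedulability with arbitrary deadlines is undecidable. This holds for some fixed number $n$ of tasks, all with the same period $T$, with $D_i=T$ for $i<n$ and $D_n\le(1+\delta)T$.*

*Proof.* Fix a machine whose acceptance problem is undecidable. Given an input, apply Lemmas 14 and 12 with $T\ge1/\delta$, and add the task
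$$\tau_n=(nT-1,\ 1,\ U,\ T+1,\ T).$$
Its job released at $kT-1$ has deadline $(k+1)T$. For $n\le j\le k$, its supply in $[jT-1,(k+1)T)$ is 1 plus its supply in frames $j,\dots,k$.

Only $\tau_n$ can miss a deadline. If it does, Lemmas 4 and 12(a) give indices $j\le k$ and points with
$$1+\sum_{i=j}^k\bigl(U-g(x_{i-1},x_i)\bigr)<(k-j+1)U.$$
Hence $V_{k-j+1}>1$.

Conversely, let $V_h>1$. By Lemma 12(b), some scenario makes the supply of $\tau_n$ in $[nT-1,(n+h)T)$ smaller than $hU$. If its first $h$ jobs all have execution time $U$, the last of them misses its deadline.

By Lemma 14, the system is unschedulable exactly when the machine accepts. ∎

By Lemma 5, one can decide whether a miss is possible in a given finite interval. Theorem 16 therefore rules out any computable feasibility interval for these systems, in contrast with the case of constant execution times [4].

## 7 Conclusion and Future Work

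For periodic tasks with constrained deadlines and real execution times, we gave an exact Gang FTP test that needs no predictability. On 18 or more processors the problem is coNEXP-complete, and it becomes undecidable when one deadline may exceed its period. With a positive margin on the execution times, polynomial space suffices for all deadlines and all platforms.

The constant 18 comes from counting wires and has not been optimized. Our lower bounds leave the cases $2\le m\le17$ open. Another open question is whether Gang EDF admits an exact test for constrained deadlines, since Theorem 7 relies on a fixed order of the tasks.
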